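# How Close to the Ideal? The Optimal Error of Corrective Risk Prediction at Every Sample Size

Claude

*Autonomous unpublished manuscript*

## Abstract

A corrective transformation specifies how individuals' probabilities of success would change in a fairer world. Dwork, Reingold and Rothblum asked when real-world outcomes suffice to learn a predictor that is multicalibrated with respect to the corrected probabilities. They showed that the answer is robustness to random instantiations, provided that the sample is too small to contain any feature vector twice.

We remove this proviso and determine the optimal error. For every feature distribution and every sample size $n$, we associate with a transformation an *ambiguity radius*. No algorithm with $n$ samples beats this radius, even for multiaccuracy. For finite-precision transformations, multicalibration attains it, with leading constant one, using more samples by a polynomial factor that depends on neither $n$ nor the population. On a uniform population of size $N$, the optimal error is a staircase with steps at $N^{1/2},N^{2/3},N^{3/4},\dots$ samples. Robustness to random instantiations describes its first level, and there we also find the optimal exponent relating robustness to calibration.

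**Keywords and phrases** Algorithmic Fairness, Multicalibration, Corrective Transformations, Minimax Error

## 1 Introduction

A person's chance of success depends on how the world treats them, so an accurate risk score inherits the inequities of the world that produced its training data. One may prefer to predict the chances people would have if those inequities were corrected. Dwork, Reingold and Rothblum [8] model such a correction as a transformation of the real probabilities $p^*$ into new probabilities $T(p^*)$. The learner observes only Boolean outcomes drawn according to $p^*$, and must output a predictor that is multicalibrated [12] with respect to $T(p^*)$.

**Random instantiations and their limits.** A random instantiation of $p$ replaces each $p(x)$ by an independent bit with mean $p(x)$. The main theorem of [8] says that learning is possible if this replacement has little effect on $T$ in expectation, and impossible otherwise.

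The impossibility holds only until some feature vector is sampled twice. On a uniform population of $N$ individuals this happens after about $\sqrt N$ samples, and on a skewed population it can happen almost at once. From then on, the theorem says nothing about non-robust transformations. These include simple corrections, such as adding $0.2$ to a probability and capping the result at $1$. Even before the first repetition, the theorem does not identify the best achievable error.

**A characterization at every sample size.** An *ensemble* draws each individual's probability independently, from a distribution that may depend on the individual. Random instantiations are one example. Fix an ensemble, and consider the expected corrections of all ensembles that $n$ samples cannot tell apart from it. The *ambiguity radius* $r(n)$ is the radius of the smallest $L_1$ ball containing these corrections, maximized over the fixed ensemble.

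▶ **Theorem 1** (Main Theorem – informal). *Fix any feature distribution and any transformation that learns its parameters from $m$ examples and reads probabilities to $b$ bits. For every $n$, up to an additive $O(\eta)$:*

- *with $n$ samples, multiaccuracy error $r(n)$ is unavoidable for some collection of $O(1/\eta^2)$ tests;*
- *with $n\cdot\mathrm{poly}(m,b,1/\eta,\log|\mathcal C|)$ samples, multicalibration error $r(n)$ is achievable for every collection $\mathcal C$.*

*Without a bound on the precision, error $3r(n)$ is achievable, with $\log(n/\eta)$ in place of $b$.*

The main difficulty is that a transformation with learned parameters is a nonlinear function of the whole population. We show that the possible worlds can be covered by convex sets on which a given test of $T$ is almost constant. The logarithm of the number of sets is polynomial in $m$ and does not depend on the population. We then use the data to discard sets until any few survivors contain mutually indistinguishable ensembles. Such ensembles share a center, and boosting makes progress towards that center without knowing it.

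**Consequences.** For a uniform population and fixed $m,b$, the optimal error is asymptotically constant for sample sizes well between $N^{1-1/k}$ and $N^{1-1/(k+1)}$. It equals the ambiguity left by the first $k$ moments of each individual's probability (Theorem 16). For transformations without learned parameters, this is an error of best degree-$k$ polynomial approximation. The capped increase above has optimal error $0.08$ below $\sqrt N$ samples, and any small fixed error $\alpha$ costs $N^{1-\Theta(\alpha)}$ samples.

We also sharpen the theorem of [8] in its own parameters. For $(\varepsilon,\delta)$-robust transformations and sets of mass at least $\gamma$, that theorem is stated with error $O(\varepsilon+\delta/\gamma)$, while its proof gives $O(\varepsilon+(\delta/\gamma)^{1/3})$. We achieve every error above $\varepsilon+\sqrt{\delta/\gamma}$ and prove that the exponent $1/2$ is optimal (Theorem 14).

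**Scope.** Our results concern samples. The algorithm depends on the feature distribution, which the algorithm of [8] does not need to know, and it is not computationally efficient. The polynomial overhead is not optimized. The leading constant one refers to tests with values in $[-1,1]$. For indicators of sets, the general lower bound loses a factor of two.

**On related work.** The closest work is [8]. For the identity transformation, optimal rates were found by Collina, Lu, Noarov and Roth [5] and by Noarov and Roth [19]. Their dependence on the accuracy is better than ours, but their setting has no ambiguity of the kind studied here. Barber [3] and Lee and Barber [15] identified the birthday threshold in distribution-free inference. Ahdritz et al. [2] use polynomial approximation to estimate functions of $p^*(x)$ when every example comes with $k$ labels. Moment matching [16] and the collision thresholds $N^{1-1/k}$ [1] are familiar in functional estimation.

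Our radius is a statistical version of the radius of information in optimal recovery [17]. Donoho and Liu [7] and Polyanskiy and Wu [20] showed that indistinguishable pairs determine the minimax risk of a scalar *affine* functional up to constants. Juditsky and Nemirovski [14] treat scalar functionals whose sublevel and superlevel sets are given as unions of convex sets. We construct a suitable convex cover for arbitrary parameter learners, and obtain the leading constant for a function-valued target.

The cover builds on the regularity method [21], on its application to sample-based testers by Blais and Yoshida [4] and Dwork and Tankala [9], and on the idea of enumerating all labelings of an unlabeled sample [13]. The discarding step combines tests between convex hypotheses, in the tradition of Le Cam and Birgé (see [11]), with hypothesis exclusion [18].

## 2 Preliminaries, Setup and Definitions

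**Notation.** Fix a distribution $\mathcal D$ on a finite set $\mathcal X$ of individuals. Write $\langle f,g\rangle=\mathbf E_{x\sim\mathcal D}[f(x)g(x)]$, and take $\|\cdot\|_1$ and $\|\cdot\|_2$ with respect to $\mathcal D$. A *predictor* maps $\mathcal X$ to $[0,1]$, and a *test* maps $\mathcal X$ to $[-1,1]$. Sets are identified with their indicators. A *sample from* $p$ is a pair $(x,o)$ with $x\sim\mathcal D$ and $o\sim\mathrm{Ber}(p(x))$. As in [8], samples are independent given $p$, even if an individual recurs.

An *ensemble* $\mu=(\mu_x)_{x\in\mathcal X}$ is a family of finitely supported distributions on $[0,1]$. We write $p\leftarrow\mu$ for drawing every $p(x)\sim\mu_x$ independently. A predictor is an ensemble of point masses, and its *random instantiation* $\mathsf{RI}(p)$ is the ensemble $(\mathrm{Ber}(p(x)))_x$. Convex combinations of ensembles are taken separately at each $x$.

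▶ **Definition 2** (Indistinguishable ensembles). *The $n$-sample view of $\mu$ is obtained by drawing $p\leftarrow\mu$ once and then drawing $n$ samples from $p$. We write $\mu\approx_{n,\eta}\nu$ if the $n$-sample views of $\mu$ and $\nu$ have statistical distance at most $\eta$.*

### 2.1 Multicalibration and Multiaccuracy

To follow both parameters of [8], we allow a *tolerance* $\varepsilon\ge0$ below which errors are ignored. The reader may take $\varepsilon=0$ at first. For a test $w$ and predictors $f,q$, let

$$\mathrm{adv}_\varepsilon(w;f,q)=\langle w,f-q\rangle-\varepsilon\|w\|_1,\qquad d_\varepsilon(f,q)=\mathbf E_x\big[(|f(x)-q(x)|-\varepsilon)_+\big].$$

Then $d_\varepsilon(f,q)=\max_w\mathrm{adv}_\varepsilon(w;f,q)$, and a $\{-1,0,1\}$-valued test attains the maximum. The function $d_\varepsilon$ is symmetric and jointly convex, $d_0$ is the $L_1$ distance, and

$$d_{\varepsilon+\varepsilon'}(f,g)\le d_\varepsilon(f,q)+d_{\varepsilon'}(q,g).\tag{1}$$

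▶ **Definition 3** (Errors). *For a finite collection $\mathcal C$ of tests, the multicalibration error of $q$ with respect to $f$ is*

$$\mathrm{MC}_\varepsilon(q;f)=\max_{c\in\mathcal C}\ \max_{\sigma:[0,1]\to\{-1,0,1\}}\mathrm{adv}_\varepsilon\big(c\cdot(\sigma\circ q);f,q\big).$$

*The multiaccuracy error $\mathrm{MA}_\varepsilon(q;f)$ is the same maximum restricted to constant $\sigma$.*

Thus $\mathrm{MA}_\varepsilon\le\mathrm{MC}_\varepsilon$, and $\mathrm{MC}_0$ is the usual expected calibration error, maximized over $\mathcal C$. The formulation used in [8] is the following.

▶ **Definition 4** ([12]). *Let $\mathcal C$ consist of sets. A predictor $q$ is $(\mathcal C,\alpha,\gamma)$-multicalibrated with respect to $f$ if every $S\in\mathcal C$ of mass at least $\gamma$ has a subset $S'$ of mass at least $(1-\alpha)\mathcal D[S]$ such that $|\mathbf E[f(x)\mid x\in S',\,q(x)=v]-v|\le\alpha$ whenever the conditioning event has positive mass.*

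▶ **Fact 5.** *If $\mathcal C$ consists of sets, $\delta>0$ and $\mathrm{MC}_\varepsilon(q;f)\le\delta$, then $q$ is $(\mathcal C,\varepsilon+\sqrt{\delta/\gamma},\gamma)$-multicalibrated with respect to $f$.*

**Proof.** Let $u=\sqrt{\delta/\gamma}$. The level sets of $q$ in $S$ whose absolute bias exceeds $\varepsilon+u$ have total mass at most $\delta/u=u\gamma\le u\mathcal D[S]$. Remove them. ◀

## 3 Corrective Transformations

In [8], a parameter learner examines examples $(x_i,p(x_i))$, or only outcomes drawn from them, and outputs parameters $\pi$. Individual $x$ then receives the score $\tau_\pi(x,p(x))$. The target is the *canonical transformed predictor* $\mathbb C[\tau(p)]$, which is the expectation of this score. We denote it by $T(p)$. If the learner uses at most $m$ examples, averaging over all coins and outcomes gives the following description.

▶ **Definition 6** (Transformation). *A transformation with $m$ examples is given by a kernel $h:(\mathcal X\times[0,1])^{m+1}\to[0,1]$. It maps $p$ to*

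$$T(p)(x)=\mathop{\mathbf E}_{x_1,\dots,x_m\sim\mathcal D}\Big[h\big((x,p(x)),(x_1,p(x_1)),\dots,(x_m,p(x_m))\big)\Big].$$

*It is fully explicit if $m=0$. For an ensemble $\mu$, we set $T(\mu)=\mathbf E_{p\leftarrow\mu}[T(p)]$.*

This covers all three kinds of transformation in [8]. Throughout, $s=m+1$.

▶ **Definition 7** (Precision). *A transformation has precision $b\ge1$ at accuracy $\eta$ if there are a labeling $\kappa:\mathcal X\times[0,1]\to\{0,1\}^b$ and a kernel $h'$ such that $|h-h'|\le\eta$ everywhere and $h'$ depends on each argument $(x,v)$ only through $(x,\kappa(x,v))$.*

A transformation that reads the first $b$ bits of each probability has precision $b$. Every fully explicit transformation has precision $O(\log(2/\eta))$, since $\kappa$ can record a rounding of $h$ itself. A kernel that is $1$-Lipschitz in each probability has precision $O(\log(2s/\eta))$.

## 4 The Characterization

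Robustness to random instantiations compares a predictor with one particular ensemble. We compare every ensemble with all those that the data cannot rule out.

▶ **Definition 8** (Ambiguity radius).

$$r_\varepsilon(n,\eta)=\sup_\mu\ \min_{q:\mathcal X\to[0,1]}\ \sup_{\nu\approx_{n,\eta}\mu}d_\varepsilon(T(\nu),q).$$

*A minimizing $q$, which exists by compactness, is called a center for $\mu$.*

▶ **Theorem 9** (Main theorem: the optimal error). *Fix $\mathcal D$, a transformation $T$, an integer $n\ge1$, $\varepsilon\ge0$ and $\eta,\beta\in(0,1)$. Let $r=r_\varepsilon(n,\eta)$ and $t=\lceil1/\eta^2\rceil$.*

1. *There is a collection of at most $t$ tests such that, for every algorithm using $n$ samples, there is a $p^*$ on which its output $\tilde q$ satisfies*
$$\mathbf E\big[\mathrm{MA}_\varepsilon(\tilde q;T(p^*))\big]\ge r-3\eta.$$
*Some collection of at most $2t$ sets forces half this error.*

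2. *Suppose $T$ has precision $b$ at accuracy $\eta$. For every finite collection $\mathcal C$ of tests, there is an algorithm using*
$$n\cdot O\big(b^3s^5\eta^{-10}+\eta^{-8}\log|\mathcal C|+\eta^{-4}\log(1/\beta)\big)$$
*samples whose output satisfies, for every $p^*$, with probability at least $1-\beta$,*
$$\mathrm{MC}_\varepsilon(\tilde q;T(p^*))\le r+5\eta.$$

3. *For arbitrary $T$, the same sample bound with $b=\lceil\log_2(1+2n/\eta)\rceil$ suffices for $\mathrm{MC}_{3\varepsilon}(\tilde q;T(p^*))\le3r+3\eta$ with probability at least $1-\beta$.*

The hidden constant is absolute. No collision probability appears, and $\mathcal D$ may have atoms of any size.

**Proof of Theorem 9.** Both directions use the standard analysis of online gradient descent [22]. Given tests $w_1,w_2,\dots$, define

$$q_1\equiv\tfrac12,\qquad q_{i+1}=\mathrm{clip}_{[0,1]}(q_i+\eta w_i).\tag{2}$$

▷ **Claim 10.** For all tests $w_1,\dots,w_t$ and every predictor $q$, we have $\frac1t\sum_{i=1}^t\langle w_i,q-q_i\rangle<\eta$.

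*Proof.* Clipping does not increase the distance to $q$, so

$$\|q-q_{i+1}\|_2^2\le\|q-q_i\|_2^2-2\eta\langle w_i,q-q_i\rangle+\eta^2.$$

Sum over $i$ and use $\|q-q_1\|_2^2\le1/4$. The average is at most $1/(8\eta t)+\eta/2<\eta$. ◁

**Direction I: The radius is unavoidable.** Write $\approx$ for $\approx_{n,\eta}$. Choose $\mu$ for which the minimum in Definition 8 exceeds $r-\eta$. For $i=1,\dots,t$, given $q_i$, choose $\nu_i\approx\mu$ and a $\{-1,0,1\}$-valued test $w_i$ with $\mathrm{adv}_\varepsilon(w_i;T(\nu_i),q_i)>r-\eta$, and update by (2). By Claim 10, every predictor $q$ satisfies

$$\frac1t\sum_{i=1}^t\mathrm{adv}_\varepsilon(w_i;T(\nu_i),q)>r-2\eta.\tag{3}$$

Take $\mathcal C=\{w_1,\dots,w_t\}$ and fix an algorithm. Let $\bar q$ and $\bar q_i$ be its expected outputs on the views of $\mu$ and $\nu_i$. They differ by at most $\eta$ at every point. Since the advantage is affine in its last two arguments, running the algorithm on $p^*\leftarrow\nu_i$ gives

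$$\mathbf E\big[\mathrm{MA}_\varepsilon(\tilde q;T(p^*))\big]\ge\mathrm{adv}_\varepsilon(w_i;T(\nu_i),\bar q_i)\ge\mathrm{adv}_\varepsilon(w_i;T(\nu_i),\bar q)-\eta.$$

By (3), this exceeds $r-3\eta$ for some $i$, and hence for some fixed $p^*$. For the statement about sets, write $w_i=1_{S_i^+}-1_{S_i^-}$ with disjoint $S_i^\pm$. The advantage of $w_i$ is the sum of the advantages of $1_{S_i^+}$ and $-1_{S_i^-}$.

**Direction II: The radius is achievable.** We first replace the nonlinear map $T$ by finitely many convex hypotheses.

▷ **Claim 11** (Convex cover). For every test $w$ there is a family $\mathcal K_w$ of nonempty convex sets of ensembles, with $\log|\mathcal K_w|=O(b^3s^5/\eta^4)$, such that every predictor lies in one of the sets, and $|\langle w,T(\mu)-T(\nu)\rangle|\le3\eta$ whenever $\mu,\nu$ lie in the same set.

*Proof.* Replacing $h$ by the kernel $h'$ of Definition 7 moves each $T(\mu)$ by at most $\eta$. So assume $h=h'$; we prove the bound $\eta$.

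Let $\mathcal Z=\mathcal X\times\{0,1\}^b$, and view $f=w(x_0)\,h$ as a function $\mathcal Z^s\to[-1,1]$, where $x_0$ is the individual in the first argument. For an ensemble $\mu$, let $\hat\mu$ be the law of $(x,\kappa(x,v))$, where $x\sim\mathcal D$ and $v\sim\mu_x$. Let $F(\mu)$ be the mean of $f$ on $s$ independent draws from $\hat\mu$. For $g:\mathcal Z\to\mathbb R$, write $\hat\mu(g)$ for its mean, and put $\|g\|_*=\mathbf E_x\max_a|g(x,a)|$. Then $|\hat\mu(g)|\le\|g\|_*$. Set $\xi=\eta/(8s)$.

*Step 1: hybrids have a small net.* For ensembles $\mu,\nu$, define the hybrid

$$g_{\mu,\nu}(z)=\mathbf E\big[f(Z_0,\dots,Z_{I-1},z,Z_{I+1},\dots,Z_m)\big].$$

Here $I$ is uniform in $\{0,\dots,m\}$, the arguments before position $I$ are drawn from $\hat\mu$, and those after it from $\hat\nu$, all independently. Telescoping gives

$$F(\mu)-F(\nu)=s\big(\hat\mu(g_{\mu,\nu})-\hat\nu(g_{\mu,\nu})\big).\tag{4}$$

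Approximate $g_{\mu,\nu}$ by averaging over $\ell=\lceil32(b+1)/\xi^2\rceil$ independent copies of $(I,(Z_j)_{j\ne I})$. Apply Hoeffding's maximal inequality to the $2^b$ labels at each $x$. The expected error in $\|\cdot\|_*$ is at most $\sqrt{2\ln(2^{b+1})/\ell}\le\xi/4$, so with probability at least $1/2$ the error is at most $\xi/2$.

The positions and individuals in this experiment have a law that does not depend on $\mu,\nu$. Draw only these, and list the at most $2^{bs\ell}$ averages obtained by filling in the labels in all possible ways. Each fixed hybrid is within $\xi/2$ of this random list with probability at least $1/2$.

If $\mathcal G$ is a finite family of hybrids at pairwise distances greater than $\xi$, each entry of the list is within $\xi/2$ of at most one of them. Taking expectations gives $|\mathcal G|\le2^{bs\ell+1}$. Fix a maximal such $\mathcal G$. Every hybrid is within $\xi$ of a member of $\mathcal G$.

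*Step 2: few models match the net.* For $g_1,\dots,g_j\in\pm\mathcal G$, let $\lambda_j$ be the distribution on $\mathcal Z$ with marginal $\mathcal D$ and

$$\lambda_j(a\mid x)\propto\exp\Big(\xi\sum_{i\le j}g_i(x,a)\Big).$$

Given $\mu$, start with $j=0$, and append $g\in\pm\mathcal G$ whenever $\hat\mu(g)-\lambda_j(g)>\xi$. Initially $\mathrm{KL}(\hat\mu\|\lambda_0)\le b\ln2$. By Hoeffding's lemma, appending $g$ decreases this divergence by

$$\xi\hat\mu(g)-\mathbf E_x\ln\mathop{\mathbf E}_{a\sim\lambda_j(\cdot\mid x)}e^{\xi g(x,a)}\ \ge\ \xi\big(\hat\mu(g)-\lambda_j(g)\big)-\frac{\xi^2}2\ >\ \frac{\xi^2}2.$$

The process therefore stops within $2b/\xi^2$ steps. Hence every ensemble lies in one of at most $(2|\mathcal G|+1)^{2b/\xi^2}$ sets of the form

$$K_\lambda=\{\mu:\ |\hat\mu(g)-\lambda(g)|\le\xi\text{ for all }g\in\mathcal G\}.$$

These are convex, because $\mu\mapsto\hat\mu$ is affine. For $\mu,\nu\in K_\lambda$, approximating $g_{\mu,\nu}$ from $\mathcal G$ in (4) gives $|F(\mu)-F(\nu)|\le4s\xi=\eta/2$.

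*Step 3: repeated individuals.* The quantities $F(\mu)$ and $\langle w,T(\mu)\rangle$ can differ, since the former redraws the label of a recurring individual. Call $x$ *heavy* if $\mathcal D[x]>\theta=\eta/(4s^2)$, and *light* otherwise. For each assignment of labels to the heavy individuals, take the ensembles in $K_\lambda$ that produce these labels with probability one. Let $\mathcal K_w$ consist of the nonempty sets so obtained. They are convex and cover all predictors, and there are at most $2^{b/\theta}$ of them for each $\lambda$. This gives the stated size.

Let $\mu$ belong to such a set. Given $x_0,\dots,x_m$ with no repeated light individual, the labels have the same law in the experiments defining $F(\mu)$ and $\langle w,T(\mu)\rangle$. A light individual repeats with probability at most $\binom s2\theta$. Thus $|F(\mu)-\langle w,T(\mu)\rangle|\le s^2\theta=\eta/4$, and Step 2 gives the bound $\eta$. ◁

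**Discarding hypotheses.** Testing the sets in pairs would not give the survivors a common center. We therefore test $t$ sets at a time, and ask only to exclude one of them.

▷ **Claim 12** (Exclusion). Let $\mathcal K$ be a family of $M$ nonempty convex sets of ensembles, and let $R=\lceil16t\eta^{-2}\ln(2tM^t/\beta)\rceil$. Using at most $4nR$ samples from $p^*$, one can discard sets so that, with probability at least $1-\beta$:

- (a) every set containing $p^*$ survives;
- (b) any survivors $K_1,\dots,K_t$, with repetitions allowed, contain ensembles $\mu_i\in K_i$ such that $\mu_i\approx\mu_j$ for all $i,j$.

*Proof.* A *batch* consists of $\mathrm{Poisson}(2n)$ samples. Let $Y_x\in\mathbb N^2$ count the occurrences of $(x,0)$ and $(x,1)$ in a batch drawn from $p\leftarrow\mu$. The $Y_x$ are independent, and the law $P_{\mu,x}$ of $Y_x$ is affine in $\mu$.

Write $H^2(P,Q)=\sum_y(\sqrt{P(y)}-\sqrt{Q(y)})^2$. Recall that $H$ bounds statistical distance from above, and that $H^2$ is subadditive over products. By Chebyshev's inequality, a batch has at least $n$ samples with probability at least $1/2$. The ordered batch can be simulated from its counts by a random ordering. So if $\mu\not\approx\nu$, the two laws of $(Y_x)_x$ have statistical distance greater than $\eta/2$, and

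$$\sum_xH^2(P_{\mu,x},P_{\nu,x})\ge\eta^2/4.\tag{5}$$

Call a tuple $(K_1,\dots,K_t)$ *conflicting* if it has no representatives as in (b). Fix such a tuple. Let $\Phi$ be the set of families of functions $\phi_{i,x}:\mathbb N^2\to[-1,1]$ with $\sum_{i=1}^t\phi_{i,x}\equiv0$ for every $x$. For $\phi\in\Phi$ and $\vec\mu\in K_1\times\dots\times K_t$, put

$$\Psi(\phi,\vec\mu)=\sum_{i=1}^t\Psi_i(\phi,\mu_i),\qquad\Psi_i(\phi,\mu)=\sum_x\mathop{\mathbf E}_{y\sim P_{\mu,x}}\big[e^{\phi_{i,x}(y)}-1\big].$$

Every $\vec\mu$ contains a pair $\mu_i\not\approx\mu_j$. At each $(x,y)$, abbreviate $P=P_{\mu_i,x}(y)$ and $Q=P_{\mu_j,x}(y)$. Set $\phi_{i,x}(y)=-\phi_{j,x}(y)=\frac{Q-P}{2(P+Q)}$, with $0/0=0$, and set the other functions to zero. Since $e^u-1\le u+u^2$ on $[-1,1]$, the contribution of $(x,y)$ to $\Psi$ is at most

$$-\frac{(P-Q)^2}{4(P+Q)}\le-\frac14\big(\sqrt P-\sqrt Q\big)^2.$$

By (5), $\min_\phi\Psi(\phi,\vec\mu)\le-\eta^2/16$ for every $\vec\mu$.

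Fan's minimax theorem [10] states that $\min_\phi\sup_{\vec\mu}\Psi=\sup_{\vec\mu}\min_\phi\Psi$ if both domains are convex, the first is compact Hausdorff, and $\Psi$ is continuous and convex in $\phi$ and concave in $\vec\mu$. Here $\Phi$ is compact and metrizable in the product topology, continuity follows from dominated convergence, and $\Psi$ is convex in $\phi$ and affine in $\vec\mu$. We obtain a single $\phi$ for which the numbers $\Gamma_i=\sup_{\mu\in K_i}\Psi_i(\phi,\mu)$ sum to at most $-\eta^2/16$.

For a batch, define $E_i=\exp(\sum_x\phi_{i,x}(Y_x)-\Gamma_i)$. We always have $\prod_iE_i\ge e^{\eta^2/16}$. If $p^*\in K_i$, then independence and the inequality $u\le e^{u-1}$ give

$$\mathbf E[E_i]\le\exp\big(\Psi_i(\phi,p^*)-\Gamma_i\big)\le1.$$

Draw $R$ batches, to be shared by all tuples. They are independent because $p^*$ is fixed. For each conflicting tuple, multiply each $E_i$ over the batches, and discard a set $K_i$ with the largest product. This ensures (b).

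The largest product is at least $e^{R\eta^2/(16t)}\ge2tM^t/\beta$. By Markov's inequality and a union bound over tuples and positions, (a) fails with probability at most $\beta/2$. The batches require more than $4nR$ samples with probability at most $e^{-2nR/3}\le\beta/2$, in which case we abort. ◁

**From the survivors to a multicalibrated predictor.** Let $[q]$ be $q$ rounded down to multiples of $\eta$. Let $W(q)$ be the set of tests $c\cdot(\sigma\circ[q])$ from Definition 3, so that $|W(q)|\le3^{1+1/\eta}|\mathcal C|$. Let $W$ consist of all tests occurring in sequences $w_1,\dots,w_t$ with $w_i\in W(q_i)$, where the $q_i$ follow (2). The set $W$ does not depend on the data, and $\log|W|=O(t\log|\mathcal C|+t/\eta)$.

> **Algorithm 1** Multicalibration up to the Ambiguity Radius.
>
> 1. Apply Claim 12 to $\mathcal K=\bigcup_{w\in W}\mathcal K_w$.
> 2. For $i=1,\dots,t$:
>    - a. Search for $w_i\in W(q_i)$ and a surviving set $K_i$ such that $\mathrm{adv}_\varepsilon(w_i;T(\mu),q_i)>r+\eta$ for all $\mu\in K_i$.
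>    - b. If there are none, output $\tilde q=[q_i]$ and stop. Otherwise, update by (2).

We have $\log M=O(\eta^{-2}\log|\mathcal C|+b^3s^5\eta^{-4})$, which gives the stated sample size. Assume that (a) and (b) hold.

Suppose all $t$ searches succeed. Take $\mu_i\in K_i$ as in (b), and let $q$ be a center for $\mu_1$. Then $\mathrm{adv}_\varepsilon(w_i;T(\mu_i),q)\le r$ for all $i$. Subtracting this from the inequality in Step 2a gives $\langle w_i,q-q_i\rangle>\eta$ for all $i$, contrary to Claim 10.

So the algorithm stops in some round $i$. Fix $w\in W(q_i)$. A set in $\mathcal K_w$ containing $p^*$ has survived, and thus contains some $\mu$ with $\mathrm{adv}_\varepsilon(w;T(\mu),q_i)\le r+\eta$. Replacing $\mu$ by $p^*$ costs at most $3\eta$, by Claim 11. Replacing $q_i$ by $[q_i]$ costs at most $\eta$. This proves part 2.

**Unbounded precision.** Let a bar denote rounding probabilities down to multiples of $\eta/(2n)$, and put $T'(p)=T(\bar p)$. This transformation has the precision stated in part 3, at every accuracy. Coupling the outcomes shows that $\nu\approx_{n,\eta/2}\bar\nu$ for every ensemble $\nu$. Hence $\nu\approx_{n,\eta/2}\mu$ implies $\bar\nu\approx_{n,\eta}\mu$, and the radius of $T'$ at $(n,\eta/2)$ is at most $r$. Part 2 gives $\mathrm{MC}_\varepsilon(\tilde q;T'(p^*))\le r+3\eta$.

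Applying (1) at a center for $p^*$ gives $d_{2\varepsilon}(T(p^*),T'(p^*))\le2r$. Part 3 now follows from

$$\mathrm{adv}_{3\varepsilon}(w;T(p^*),\tilde q)=\mathrm{adv}_{2\varepsilon}(w;T(p^*),T'(p^*))+\mathrm{adv}_\varepsilon(w;T'(p^*),\tilde q).\qquad◀$$

## 5 Evaluating the Characterization

### 5.1 Before the First Repetition

A transformation is *$(\varepsilon,\delta)$-robust to random instantiations* [8] if, for every $p$, the predictors $T(p)$ and $T(\mathsf{RI}(p))$ differ by more than $\varepsilon$ on a set of mass at most $\delta$. This implies $\Delta_\varepsilon\le\delta$, where $\Delta_\varepsilon=\sup_pd_\varepsilon(T(p),T(\mathsf{RI}(p)))$. The next proposition recovers the dichotomy of [8] from Theorem 9.

▶ **Proposition 13.** *If $n\ge s$, then $r_\varepsilon(n,\eta)\le\Delta_\varepsilon+2\eta$. If $n$ samples contain a repeated individual with probability at most $\eta$, then $r_\varepsilon(n,\eta)\ge\Delta_{2\varepsilon}/2$.*

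**Proof.** Put $T^\circ(p)=T(\mathsf{RI}(p))$. Following [8], take $s$ samples, give each individual the outcome of its first occurrence, and pass these outcomes to $h$ as probabilities. Averaging over the outcomes yields a kernel for $T^\circ$ that is $1$-Lipschitz in each probability. Multiplying instead by $w(x_0)$ yields an unbiased estimate of $\langle w,T^\circ(p)\rangle$ with values in $[-1,1]$. Therefore

$$\nu\approx_{s,\eta}\mu\ \Longrightarrow\ \|T^\circ(\nu)-T^\circ(\mu)\|_1\le2\eta.\tag{6}$$

By convexity, $d_\varepsilon(T(\nu),T^\circ(\nu))\le\Delta_\varepsilon$. Taking $q=T^\circ(\mu)$ in Definition 8 proves the first statement. For the second, note that $p\approx_{n,\eta}\mathsf{RI}(p)$, and apply (1) at a center for $p$. ◀

▶ **Theorem 14** (The square root is optimal).

1. *Let $T$ be $(\varepsilon,\delta)$-robust, of any precision, and let $\zeta\in(0,1)$. For every finite collection $\mathcal C$ of sets, a $(\mathcal C,\varepsilon+\sqrt{\delta/\gamma}+\zeta,\gamma)$-multicalibrated predictor for $T(p^*)$ can be learned with probability $1-\beta$ from $\mathrm{poly}(s,1/\zeta,1/\gamma)\log(2|\mathcal C|/\beta)$ samples.*

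2. *Fix an integer $J\ge5$ and a rational $\gamma\in(0,1/2]$. Put $\delta=4\gamma/J^2$, $H_J=\sum_{j\le J}1/j$ and*
$$\alpha=\frac1{96JH_J}=\Omega\bigg(\frac{\sqrt{\delta/\gamma}}{\log(\gamma/\delta)}\bigg),$$
*and fix $\varepsilon\in(0,\alpha]$. On uniform populations of arbitrarily large size $N$, there are an $(\varepsilon,\delta)$-robust transformation, with $m$ independent of $N$, and a collection $\mathcal C$ of $J+1$ sets with the following property. No algorithm using $o(\sqrt N)$ samples achieves $(\mathcal C,\alpha,\gamma)$-multicalibration for $T(p^*)$ with probability $4/5$ for every $p^*$.*

**Proof.** For part 1, apply Theorem 9 to $T^\circ$ with $n=s$, tolerance $0$ and $\eta=\gamma\zeta^2/7$. By (6), we get $\mathrm{MC}_0(\tilde q;T^\circ(p^*))\le7\eta$. Hence $\mathrm{MC}_\varepsilon(\tilde q;T(p^*))\le\delta+7\eta$, and Fact 5 applies.

*The transformation.* For part 2, take disjoint sets $B,A_1,\dots,A_J$ with $\mathcal D[B]=\gamma$ and $\mathcal D[A_j]=\gamma/J$. Let $\mathcal C$ consist of $B$ and the sets $B\cup A_j$. Put $v_j=\frac12+\frac j{4J}$ and $u=\frac1{2J}$. Let $p_0$ equal $v_j$ on each $A_j$ and $0$ elsewhere. For $j\ge1$, obtain $p_j$ from $p_0$ by adding $u$ on $A_j$.

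On input $p$, the parameter learner looks for the least $j\ge1$ such that $p$ and $p_j$ disagree on at most a $2\delta/3$ fraction of its examples. If it finds one, the transformation returns $p_j$. Otherwise it returns $p$. Choose $m$ so that all $J$ disagreement rates are estimated within $\delta/3$, except with probability $\varepsilon/2$.

Call $j\ge1$ *near* $p$ if $\mathcal D[p\ne p_j]\le\delta$. Since $\delta<\gamma/J$, at most one index is near $p$. So $|T(p)-p|\le\varepsilon/2$ outside a set of mass at most $\delta$. The bound holds everywhere if no index is near $p$, as is the case for $p_0$ and for all Boolean predictors. It follows that $|T(\mathsf{RI}(p))-p|\le\varepsilon/2$ everywhere, and that $T$ is $(\varepsilon,\delta)$-robust.

*Indistinguishable worlds.* Let the ensemble $\nu_j$ agree with $p_0$ outside $A_j$. On $A_j$, let it take the value $v_j+u$ with probability $v_j/(v_j+u)$, and $0$ otherwise. A draw $p\leftarrow\nu_j$ disagrees with $p_j$ on expected mass at most $2u\gamma/J=\delta/4$. With probability $1-o(1)$ this mass is at most $\delta/3$, and then $|T(p)-p_j|\le\varepsilon/2$ everywhere.

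The ensemble $\nu_j$ has mean $p_0$, so their views are at distance $o(1)$ for $o(\sqrt N)$ samples. Put $\alpha'=2\alpha$. Say that $q$ *serves* $j$ if it is $(\mathcal C,\alpha',\gamma)$-multicalibrated with respect to both $p_0$ and $p_j$. Run on $p_0$, a successful algorithm would serve each $j$ with probability at least $3/5-o(1)$. We finish by showing that no $q$ serves more than $J/2$ indices.

*Counting.* Suppose $q$ serves $j$, and let $\omega_v=\mathcal D[B\cap\{q=v\}]$. Calibration on $B$ gives $\mathbf E[q\mid B]\le2\alpha'$, so

$$\sum_v(v+\alpha')\omega_v\le3\alpha'\gamma.\tag{7}$$

Definition 4 supplies two subsets of $B\cup A_j$, one for $p_0$ and one for $p_j$. Let $G_j$ be the part of $A_j$ lying in both. Then $\mathcal D[G_j]\ge\gamma/J-4\alpha'\gamma\ge\gamma/(2J)$.

Let $v$ be a value of $q$ on $G_j$. Calibration for $p_0$ gives $v\le v_j+\alpha'$, so the gap $g_{j,v}=v_j+u-v-\alpha'$ is at least $1/(4J)$. In the subset for $p_j$, let level $v$ have mass $a$ in $A_j$ and mass $a'\le\omega_v$ in $B$. Calibration gives $a(v_j+u)\le(v+\alpha')(a+a')$, and therefore

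$$\mathcal D[G_j\cap\{q=v\}]\le a\le(v+\alpha')\omega_v/g_{j,v}.$$

For fixed $v$, the gaps that occur are at least $1/(4J)$ and are spaced at least $1/(4J)$ apart. Their reciprocals sum to at most $4JH_J$. By (7), the sets $G_j$ have total mass at most $12\alpha'\gamma JH_J=\gamma/4$. So there are at most $J/2$ of them. ◀

### 5.2 Beyond the First Repetition

▶ **Definition 15** (Moment radius). *Write $\mu\equiv_k\nu$ if $\mu_x$ and $\nu_x$ have the same first $k$ moments for every $x$. For a fixed tolerance $\varepsilon$, let*

$$\rho_k=\sup_\mu\ \min_q\ \sup_{\nu\equiv_k\mu}d_\varepsilon(T(\nu),q).$$

▶ **Theorem 16** (The staircase). *For each $k\ge1$ there is a constant $c_k>0$ such that the following holds. Let $\mathcal D$ be uniform on $N\ge2$ individuals, and let $\zeta\in(0,1)$.*

1. *With $n\le\frac\zeta3N^{1-1/(k+1)}$ samples, expected multiaccuracy error $\rho_k-\zeta$ is unavoidable for some collection of $O(1/\zeta^2)$ tests.*
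2. *If $T$ has precision $b$ at accuracy $c_k(\zeta/s)^4$, then for every finite $\mathcal C$, multicalibration error $\rho_k+\zeta$ is achievable with probability $1-\beta$ from $O_k(N^{1-1/k})\cdot\mathrm{poly}(s,b,1/\zeta)\log(2|\mathcal C|/\beta)$ samples.*

**Proof.** In part 1, some individual appears more than $k$ times with probability at most $n^{k+1}/N^k\le\zeta/3$. Given any other sequence of individuals, the law of the outcomes depends only on the first $k$ moments. Thus $r_\varepsilon(n,\zeta/3)\ge\rho_k$, and Theorem 9 applies.

For part 2, let $n=\lceil kN^{1-1/k}\rceil$. By Theorem 9, it suffices to show that

$$r_\varepsilon(n,\eta)\le\rho_k+O_k(s\eta^{1/4}).\tag{8}$$

Let $\nu\approx_{n,\eta}\mu$. Let $L_0,\dots,L_k$ be the Lagrange polynomials for the nodes $0,1/k,\dots,1$. Put $e_i(x)=\int L_i\,d(\mu_x-\nu_x)$ and $e(x)=\sum_i|e_i(x)|$.

*The moments nearly agree.* Let $I_x$ indicate that $x$ is sampled at least $k$ times. Since $k\le n\le kN$, its mean $\pi$ satisfies

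$$\pi\ge\binom nkN^{-k}(1-1/N)^{n-k}\ge\exp(-k)/N.$$

Distinct $I_x,I_y$ are nonpositively correlated, since the count of $y$ is stochastically decreasing in the count of $x$. Hence $Z_0=\frac1{N\pi}\sum_xI_x$ has $\mathbf E[Z_0^2]\le1+\exp(k)$.

When $I_x=1$, the product of the first $j\le k$ outcomes of $x$ is an unbiased estimate of $p(x)^j$. Linear combinations give unbiased estimates $\hat L_i(x)$ of $L_i(p(x))$, of magnitude $O_k(1)$. Let

$$Z=\frac1{N\pi}\sum_xI_x\sum_i\mathrm{sign}(e_i(x))\,\hat L_i(x).$$

Then $|Z|\le O_k(Z_0)$, and the Cauchy–Schwarz inequality gives

$$\mathbf E_x[e(x)]=\mathbf E_\mu Z-\mathbf E_\nu Z\le\sqrt{2\eta\,(\mathbf E_\mu Z^2+\mathbf E_\nu Z^2)}=O_k(\sqrt\eta).$$

*A small change makes them agree exactly.* Let $\theta=\eta^{1/4}$, let $U$ be uniform on the nodes, and put $\mu'_x=(1-\theta)\mu_x+\theta U$. If $e(x)\le\theta/(k+1)$, obtain $\nu'_x$ from $(1-\theta)\nu_x+\theta U$ by adding the signed mass $(1-\theta)e_i(x)$ at each node $i/k$. By Lagrange interpolation, $\nu'_x$ has the same moments of orders $0,\dots,k$ as $\mu'_x$. It also dominates $(1-\theta)\nu_x$, so it is a distribution within statistical distance $\theta$ of $\nu_x$.

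For the remaining $x$, which have mass $O_k(\theta)$ by Markov's inequality, put $\nu'_x=\mu'_x$. Now $\nu'\equiv_k\mu'$, and draws $p\leftarrow\nu$ and $p'\leftarrow\nu'$ can be coupled to differ on expected mass $O_k(\theta)$.

Definition 6 gives $\|T(p)-T(p')\|_1\le s\,\mathcal D[p\ne p']$, so $\|T(\nu)-T(\nu')\|_1=O_k(s\theta)$. The ensemble $\mu'$ does not depend on $\nu$, and its minimizer in Definition 15 proves (8). ◀

▶ **Corollary 17** (Fully explicit transformations). *Let $m=0$, and let $\mathcal E_k(x)=\min_{\deg P\le k}\sup_{v\in[0,1]}|h(x,v)-P(v)|$. Then*

$$\rho_k=\mathbf E_x\big[(\mathcal E_k(x)-\varepsilon)_+\big].$$

**Proof.** For the upper bound, let $P_x$ attain $\mathcal E_k(x)$, and take $q(x)=\mathrm{clip}_{[0,1]}\int P_x\,d\mu_x$. Every $\nu\equiv_k\mu$ has $|T(\nu)(x)-q(x)|\le\mathcal E_k(x)$.

For the lower bound, let $S=\{x:\mathcal E_k(x)>\varepsilon\}$. Fix $x\in S$ and $0<a<\mathcal E_k(x)$. No polynomial of degree at most $k$ meets all the constraints $|h(x,v)-P(v)|\le a$. Any $k+1$ of them define a compact set, so finitely many are already infeasible.

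Linear programming duality gives a finitely supported signed measure of total variation one that annihilates these polynomials and integrates $h(x,\cdot)$ to more than $a$. Let $\nu_x^\pm$ be twice its positive and negative parts. These are distributions with equal first $k$ moments, and $T(\nu^+)(x)-T(\nu^-)(x)>2a$. Outside $S$, take $\nu_x^+=\nu_x^-$. For every $q$,

$$\tfrac12\,\mathrm{adv}_\varepsilon(1_S;T(\nu^+),q)+\tfrac12\,\mathrm{adv}_\varepsilon(-1_S;T(\nu^-),q)=\Big\langle1_S,\tfrac12\big(T(\nu^+)-T(\nu^-)\big)-\varepsilon\Big\rangle.$$

So $\rho_k$ is at least the right side. Let $a$ tend to $\mathcal E_k(x)$ at each $x\in S$. ◀

For examples, take $\varepsilon=0$. The kernel $h(x,v)=v^k$ with $k\ge2$ has $\rho_{k-1}>0=\rho_k$, so every step of the staircase occurs.

The kernel $h(x,v)=\min\{v+0.2,1\}$ is concave and exceeds its chord by at most $0.16$, with equality at $v=0.8$. Hence $\rho_1=0.08$. This is half the worst-case error of the chord, which is the target of the algorithm in [8]. By the theorems of Jackson and Bernstein (see [6]), the degree-$k$ approximation error is $O(1/k)$ for a Lipschitz function and $\Omega(1/k)$ for $|v|$ on $[-1,1]$. Since $h$ differs from $-|v-0.8|/2$ by an affine function, $\rho_k=\Theta(1/k)$. Although this transformation is not robust, it can be learned to any small fixed error $\alpha$ from $N^{1-\Theta(\alpha)}$ samples, and this many are necessary.
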